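\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\lam}{\lambda}
\newcommand{\Ups}{\Upsilon}
\newcommand{\bee}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{Th}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\title[Variance profiles vanishing on the diagonal]{Eigenvectors under a random perturbation whose variance profile vanishes on the diagonal}
\author{Claude}
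\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We perturb an $n\times n$ diagonal matrix with regularly spaced entries by $\eps X$, where $\eps\to0$ and $X$ is Hermitian, with independent centered entries of bounded kurtosis and a variance profile which vanishes on the diagonal. Fermi's golden rule then gives a zero rate. We find the size of $\eps$ at which a bulk eigenvector is nevertheless destroyed, and the shape of its spectral measure past this point. If the profile is H\"older with exponent larger than $1/2$ and does couple this eigenvector to the others, the threshold is $n^{-1/4}$, whatever the order of vanishing, and the shape is a Cauchy law with width of order $\eps^4$. At this threshold, for real entries which are i.i.d.\ up to the profile and have six moments, the limit is given by a Gaussian matrix. If the profile vanishes like $|t-u|^a$ with $0<a<1/2$, the threshold is $n^{-(1-a)/2}$ and the shape is an explicit law which is not stable. The exponent $a=1/2$ gives a logarithmic correction.
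\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the stability of an eigenvector under a random perturbation which avoids coupling neighbouring eigenvalues. Let $D_n=\diag(\lam_1,\dots,\lam_n)$ have limiting spectral density $\rho$. Let $X_n=n^{-1/2}[x_{jk}]$ be Hermitian, with independent centered entries such that $\E|x_{jk}|^2=\tau(\lam_j,\lam_k)$. We write $\lam_j^\eps$ and $\bu_j^\eps$ for the eigenvalues and orthonormal eigenvectors of
\[ D_n^\eps:=D_n+\eps X_n .\]
What becomes of the eigenvector $\bee_i$ of $D_n$ is recorded by its spectral measure
\[ \mu^\eps_{n,\bee_i}:=\sum_{j=1}^n|\langle \bu_j^\eps,\bee_i\rangle|^2\,\delta_{\lam_j^\eps}. \]

Benaych-Georges, Enriquez and Micha\"{\i}l \cite{BEM} expanded this measure, for $\eps\ll n^{-1/2}$ and $\lam_i\to s$. On a smooth test function $\varphi$, the term of order $\eps^2$ is
\begin{equation}\label{Xi}
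\Xi_s(\varphi)=\int\big(\varphi(t)-\varphi(s)-(t-s)\varphi'(s)\big)\frac{\tau(s,t)\rho(t)}{(t-s)^2}\,\ud t .
\end{equation}
For a continuous profile with $\tau(s,s)>0$, the kernel in \eqref{Xi} is not integrable at $t=s$. This singularity signals the mixing of $\bee_i$ with its neighbours. But \cite{BEM} allows $\tau$ to vanish on the diagonal, and the kernel may then have a finite integral $I$. The expansion then looks like an atom of mass $1-\eps^2I$ plus a small density, as if $\bee_i$ survived every small perturbation. This raises the following question. \emph{When $\tau$ vanishes on the diagonal, up to which size of $\eps$ is this atom really there, and what replaces it afterwards?}

We answer it in the bulk of the spectrum, for $\lam_j=f(j/n)$ with $f$ of class $\mathcal C^2$ and $f'>0$, entries of bounded kurtosis, and $\eps\to0$. The answer is summarized below. The precise hypotheses are in Section \ref{sec:main}.
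\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
profile, zero on the diagonal & threshold for $\eps$ & width above it & shape\\ \hline
like $|t-u|^a$, $0<a<\frac12$ & $n^{-(1-a)/2}$ & $\eps^{2/(1-a)}$ & explicit, not stable\\
like $|t-u|^{1/2}$ & $(n\log n)^{-1/4}$ & $\eps^4\log(1/\eps)$ & Cauchy\\
H\"older of exponent $>\frac12$, $\tau(s,\cdot)\not\equiv0$ & $n^{-1/4}$ & $\eps^4$ & Cauchy
\end{tabular}
\end{center}
So a faster vanishing protects the eigenvector better, but only up to the exponent $1/2$. The integrability of the kernel, which begins at $a>1$, plays no role. In the last case, we also find the limit at the threshold itself, for real entries which are i.i.d.\ up to the profile and have six moments.

When $X_n$ is a Wigner matrix, $D_n^\eps$ is the Rosenzweig--Porter model. The threshold is then $n^{-1/2}$ and the shape is a Cauchy law with width of order $\eps^2$, a picture which goes back to Wigner \cite{Wig}. Precise results on the eigenvectors of that model are due to von Soosten and Warzel \cite{SW}, to Benigni \cite{Ben} and, for arbitrary $D_n$, to Cipolloni, Erd\H{o}s and Henheik \cite{CEH}. These works take a constant profile. Local laws for general profiles, such as \cite{AEK}, are formulated for a random part of order one.

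The closest works are the physics papers of Aisenberg, Sela, Kottos, Cohen and Elgart \cite{A1,A2}, which study the profile $|t-u|^ae^{-|t-u|/\om_c}$ by heuristics and simulations. For all $|a|<1$, they predict the width $\eps^{2/(1-a)}$ and propose a stretched exponential decay in time, that is, a stable shape. For $a>1$ they predict that the atom survives. On a bounded spectrum, our results confirm their width for $0<a<1/2$, although the shape is not exactly stable. For $a\ge1/2$ they show that a faster mechanism takes over and destroys the atom, even when $a>1$. This mechanism, a coupling through distant intermediate levels, is classical in physics (see e.g.\ \cite{ScW}). To our knowledge, the transition at $a=1/2$, the threshold $n^{-1/4}$ and the limits below are new.

The proofs use the Schur complement method of local laws, with the dyadic induction on the spectral scale of \cite{BKY,BK}. The additional ingredient is a system of weights in which the resolvent can be controlled in Hilbert--Schmidt norm. This needs only four moments and loses no power of $n$ and no logarithm, which is why the thresholds are exact.

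Section \ref{sec:main} states the result on the spectral measure and Section \ref{sec:vec} those on the eigenvectors. Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3} contain the proofs. Some deterministic sums are estimated in the Appendix.

\medskip
\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Constants $C$ depend only on the data in the hypotheses, and $u\asymp v$ means $u/C\le v\le Cu$. We say that $U=O_{L^2}(u)$ on an event $\Omega$ if $\E[\mathbf 1_\Omega|U|^2]\le Cu^2$. The Stieltjes transform of a measure $\nu$ is $\int(\zeta-u)^{-1}\nu(\ud u)$. Complex powers are principal ones.

\section{Main result}\label{sec:main}

Let $\eps=\eps_n>0$ tend to $0$. We make the following assumptions.
\begin{enumerate}
\item[(a)] We have $\lam_j=f(j/n)$, where $f\in\mathcal C^2([0,1])$ and $f'>0$. Thus $\rho=(f^{-1})'$ on $\mathcal S:=f([0,1])$. We fix $x\in(0,1)$ and set $i=\lfloor nx\rfloor$ and $s=f(x)$.
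\item[(b)] The variables $x_{jk}=\overline{x_{kj}}$, $j\le k$, are independent and centered, with
\[ \E|x_{jk}|^2=\tau_{jk}:=\tau(\lam_j,\lam_k),\qquad \E|x_{jk}|^4\le C\tau_{jk}^2 .\]
\item[(c)] The function $\tau\ge0$ is symmetric on $\mathcal S^2$, vanishes on the diagonal, and falls in one of the following cases.
\begin{enumerate}
\item[(H)] It is H\"older with some exponent larger than $1/2$, and $\tau(s,\cdot)\not\equiv0$.
\item[(P$_a$)] It equals $|t-u|^ah(t,u)$, where $0<a\le1/2$, $h$ is Lipschitz and $\kappa:=h(s,s)\rho(s)>0$.
\end{enumerate}
\end{enumerate}

\begin{rmk}
Assumption (a) is stronger than its counterpart in \cite{BEM}. Some control of the spacings of the $\lam_j$ is unavoidable, since the survival of a single eigenvector depends on them.
\end{rmk}

We look at $\mu^\eps_{n,\bee_i}$ around the point $E_n$ and at the scale $w$, where
\[ E_n:=\lam_i+\frac{\eps^2}{n}\sum_{k\ne i}\frac{\tau_{ik}}{\lam_i-\lam_k},\qquad
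w:=\begin{cases}\eps^4&\text{in case (H)},\\ \eps^4\log(1/\eps)&\text{in case (P$_{1/2}$)},\\ (\kappa\eps^2)^{1/(1-a)}&\text{in case (P$_a$), }a<1/2.\end{cases}\]
In case (H), we set $F(t):=\mathrm{p.v.}\int\frac{\tau(t,u)}{s-u}\rho(u)\ud u$ and
\begin{equation}\label{betagamma}
\gamma:=\pi\rho(s)\int\frac{\tau(s,t)^2}{(t-s)^2}\rho(t)\,\ud t,\qquad
\beta:=\int\frac{\tau(s,t)(F(t)-F(s))}{(t-s)^2}\rho(t)\,\ud t .
\end{equation}
Both integrals converge absolutely (see the Appendix), and $\gamma>0$. In case (P$_{1/2}$), we set $\gamma:=8\pi\kappa^2$ and $\beta:=0$. For $0<a<1/2$, we set $\alpha:=1-a$ and
\begin{equation}\label{ck}
B_l:=-2\sin\Big(\frac{\pi a}2\Big)\frac{\Gamma(1+a)\Gamma(l\alpha-a)}{\Gamma(1+l\alpha)},\qquad c_0:=1,\qquad c_{k+1}:=-\sum_{l=0}^kB_lc_lc_{k-l}.
\end{equation}
Note that $B_0=\pi/\cos(\pi a/2)$. The sequence $(B_l)$ is bounded, so that $|c_k|\le C^k$ by comparison with the Catalan numbers.

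\begin{Th}\label{th1}
Assume \emph{(a)--(c)}, $\eps\to0$ and $nw\to\infty$. Then the measure
\[ \widehat\mu_n:=\sum_{j=1}^n|\langle\bu_j^\eps,\bee_i\rangle|^2\,\delta_{(\lam_j^\eps-E_n)/w} \]
converges weakly, in probability, to the following limit.
\begin{enumerate}
\item[(i)] In cases \emph{(H)} and \emph{(P$_{1/2}$)}, the Cauchy law $\dfrac1\pi\dfrac{\gamma\,\ud u}{(u-\beta)^2+\gamma^2}$.
\item[(ii)] In case \emph{(P$_a$)} with $a<1/2$, a probability measure $\nu_a$ whose characteristic function is
\[ \phi_a(t)=\sum_{k\ge0}\frac{c_k\,|t|^{k\alpha}}{\Gamma(1+k\alpha)} .\]
\end{enumerate}
\end{Th}

\begin{rmk}[Meaning of the width]
If $\tau$ is $\mathcal C^2$, then $\gamma=\pi\rho(s)\,\Xi_s(\tau(s,\cdot))$: the width is given by the functional \eqref{Xi} applied to the profile itself. Here is an informal explanation. Two levels $j,k$ close to $s$ are hardly coupled directly, but they are coupled through the other levels by $\frac{\eps^2}{n}\sum_l x_{jl}x_{lk}/(s-\lam_l)$. The golden rule applied to this coupling gives $\gamma\eps^4$. The transition at $a=1/2$ occurs where the first integral in \eqref{betagamma} starts to diverge.
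\end{rmk}

\begin{rmk}[Decay in time]
For fixed $t$, the theorem shows that $|\langle\bee_i,e^{\ii tD_n^\eps/w}\bee_i\rangle|$ tends in probability to $e^{-\gamma|t|}$ in case (i), and to $|\phi_a(t)|$ in case (ii). By the next proposition, $\phi_a$ is not a stretched exponential. Its term $k=1$ does agree with the formula proposed in \cite{A1,A2}.
\end{rmk}

\begin{propo}\label{prop:nu}
For $0<a<1/2$, the law $\nu_a$ has a bounded density and is not stable. It satisfies
\begin{equation}\label{nueq}
\Big(\int\frac{\nu_a(\ud u)}{y+\ii u}\Big)^{-1}=y+\frac{\pi}{\cos(\pi a/2)}\int(y+\ii u)^a\,\nu_a(\ud u),\qquad \operatorname{Re}y>0.
\end{equation}
\end{propo}

\begin{proof}
As $\alpha>a$, the integral $\int_0^\infty(1-\phi_a(t))t^{-1-a}\ud t$ is finite, so $\nu_a$ has a moment of order $a$. Use the formulas $z^{-1}=\int_0^\infty e^{-tz}\ud t$ and $z^a=\Gamma(-a)^{-1}\int_0^\infty(e^{-tz}-1)t^{-1-a}\ud t$ with $z=y+\ii u$. For large real $y$, they give
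\[ \int\frac{\nu_a(\ud u)}{y+\ii u}=\sum_kc_ky^{-1-k\alpha},\qquad B_0\int(y+\ii u)^a\nu_a(\ud u)=\sum_kB_kc_ky^{a-k\alpha}. \]
Hence \eqref{nueq} follows from \eqref{ck} and analytic continuation.

The real part of the right-hand side of \eqref{nueq} is at least $\pi\inf_{v\in\R}\int|u-v|^a\nu_a(\ud u)$. This is positive because $\nu_a$ is not a Dirac mass. So the Stieltjes transform of $\nu_a$ is bounded, and $\nu_a$ has a bounded density.

If $\nu_a$ were stable, we would have $\phi_a(t)=\exp(c_1|t|^\alpha/\Gamma(1+\alpha))$. Since $c_1=-B_0$ and $c_2=B_0(B_0+B_1)$, equality of the coefficients of $|t|^{2\alpha}$ reduces to $\Gamma(1-a)^2=\Gamma(1)\Gamma(1-2a)$. This contradicts the strict log-convexity of $\Gamma$.
\end{proof}

\section{Consequences for the eigenvectors}\label{sec:vec}

The condition $nw\to\infty$ means that the width exceeds the spacing of the eigenvalues. The next result shows that this is exactly where the eigenvector is lost.

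\begin{Th}\label{th2}
Assume \emph{(a)--(c)} and $\eps\to0$. Then, in probability,
\[ \max_j|\langle\bu_j^\eps,\bee_i\rangle|^2\longrightarrow\begin{cases}1&\text{if }nw\to0,\\0&\text{if }nw\to\infty.\end{cases}\]
\end{Th}

Here are two examples, with $f(x)=x$. For $\tau(t,u)=(t-u)^2$, the kernel in \eqref{Xi} is the uniform law on $[0,1]$, with no singularity at all. Yet the atom disappears for $\eps\gg n^{-1/4}$, and $\gamma=\frac\pi3(s^3+(1-s)^3)$. For $\tau(t,u)=(|t-u|-\ell)_+$ with $0<\ell<1/2$, the perturbation is zero on a whole macroscopic band around the diagonal, and the threshold is still $n^{-1/4}$.

At the threshold, the limit is random. It depends on the law of the entries only through their fourth moment.

\begin{Th}\label{th3}
Assume \emph{(a)--(c)} in case \emph{(H)}, and $n\eps^4\to c_*\in(0,\infty)$. Suppose that $x_{jk}=\tau_{jk}^{1/2}\xi_{jk}$, where the $\xi_{jk}$, $j<k$, are independent copies of a fixed real variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\E\xi^6<\infty$.

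Let $(Z_{jk})_{j,k\in\mathbb Z}$ be symmetric, with independent centered Gaussian entries of variance $1$ off the diagonal and $\E\xi^4-1$ on it. Let $\nu^L$ be the spectral measure at $\bee_0$ of the matrix
\[ \big[\,j\delta_{jk}+\sigma Z_{jk}\big]_{|j|,|k|<L},\qquad\sigma^2:=c_*\rho(s)\gamma/\pi .\]
Then, as $L\to\infty$, $\nu^L$ converges in law to a random probability measure $\nu^\infty$, and
\[ \sum_{j=1}^n|\langle\bu_j^\eps,\bee_i\rangle|^2\,\delta_{n\rho(s)(\lam_j^\eps-E_n-\beta\eps^4)}\ \xrightarrow[n\to\infty]{}\ \nu^\infty \]
in law, for the weak topology.
\end{Th}

\section{Proof of Theorem \ref{th1}}\label{sec:p1}

We first introduce weights and prove a resolvent estimate, which serves for all three theorems. We then compute the limit of the Stieltjes transform of $\widehat\mu_n$ far from the real axis, and conclude by analyticity.

\subsection{Weights}\label{sec:weights}
Write $H:=D_n^\eps$, $S_{jk}:=\eps^2\tau_{jk}/n$ and $\om_j:=\lam_j-\lam_i$, so that $|\om_j|\asymp|j-i|/n$. In case (P$_a$), let $b:=a$. In case (H), fix $b\in(1/2,1)$ strictly smaller than the H\"older exponent. In all cases $\tau$ is $b$-H\"older, hence
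\begin{equation}\label{holder}
|\tau_{jk}-\tau_{ik}|\le C|\om_j|^b,\qquad\tau_{jk}\le C(|\om_j|^b+|\om_k|^b).
\end{equation}
Define $\theta(r)>0$ by
\[ \theta(r)^2:=\frac{\eps^4}{r}\times\begin{cases}1&\text{if }b>1/2,\\ \log(2+1/r)&\text{if }b=1/2,\\ r^{2b-1}&\text{if }b<1/2.\end{cases}\]
The function $r\theta(r)^2$ is nonincreasing, and $\theta(2r)\asymp\theta(r)$.

For Theorem \ref{th3} we shall need to remove some indices around $i$. So, for an integer $0\le L\le\min(i,n-i)$, let
\[ P:=\{j:|j-i|<L\},\qquad Q:=\{1,\dots,n\}\setminus P .\]
Theorems \ref{th1} and \ref{th2} only use $L=0$, for which $P$ is empty. Given $\eta\in(0,2]$, we set
\[ r:=\eta+L/n,\quad N:=nr,\quad\theta:=\theta(r),\quad d_j:=|\om_j|+r,\quad v_j:=r+\eps^2d_j^b/\theta ,\]
and we always assume that $N\ge1$. The weights $v_j$ satisfy, with constants independent of $L$ and $\eta$,
\begin{equation}\label{weights}
r\le v_j\le Cd_j,\qquad\sum_{j=1}^n\frac{v_j^2}{d_j^2}\le CN,\qquad S_{jk}\le C\theta\,\frac{v_jv_k}{N}.
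\end{equation}
The first bound is read from the definition of $\theta$. The second follows from $\frac1n\sum_j d_j^{-2}\le C/r$ and $\frac{\eps^4}n\sum_j d_j^{2b-2}\le Cr\theta^2$. For the third, \eqref{holder} gives $S_{jk}\le C\theta(v_j+v_k)/n$, and $v_j+v_k\le2v_jv_k/r$.

Let $\zeta$ satisfy $|\zeta-\ii\eta|\le\eta/2$. Then $|\zeta-\om_k|\asymp d_k$ for $k\in Q$. For $1\le j\le n$, define
\[ q_j(\zeta):=\sum_{k\in Q}\frac{S_{jk}}{\zeta-\om_k}-(E_n-\lam_i),\qquad\Sigma_j(\zeta):=\sum_{k\in Q}\frac{S_{jk}\,q_k(\zeta)}{(\zeta-\om_k)^2}. \]
These are the terms of order $\eps^2$ and $\eps^4$ of the perturbation series. In case (P$_a$), we also set
\[ J(\zeta):=\lim_{A\to\infty}\int_{-A}^A\frac{|u|^a\,\ud u}{\zeta-u}=-\frac{\ii\pi}{\cos(\pi a/2)}(-\ii\zeta)^a,\qquad\operatorname{Im}\zeta>0 .\]
The following lemma is proved in the Appendix.

\begin{lem}\label{lem:det}
The following statements hold uniformly for $|\zeta-\ii\eta|\le\eta/2$.
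\begin{enumerate}
\item[(i)] For all $j$, $|q_j(\zeta)|\le C\eps^2d_j^b\le C\theta v_j$.
\item[(ii)] In case \emph{(P$_a$)}, if $L=0$, $n\eta\to\infty$ and $j=j_n$ is such that $d_j\to0$, then
\[ q_j(\zeta)=\kappa\eps^2J(\zeta-\om_j)+o(\eps^2d_j^a).\]
\item[(iii)] In cases \emph{(H)} and \emph{(P$_{1/2}$)}, if $L=0$, $nw\to\infty$ and $\eta/w$ is fixed, then $\Sigma_i(\zeta)/w\to\beta-\ii\gamma$.
\item[(iv)] In case \emph{(H)}, if $L\ge1$ and $y=n\eta$ are fixed, then
\[ \limsup_n\,\max_{j\in P}|\eps^{-4}\Sigma_j(\ii\eta)-\beta|\le Cy/L.\]
\end{enumerate}
\end{lem}

\subsection{The weighted resolvent}\label{sec:res}
In this subsection, sums run over $Q$. Let
\[ G:=(E_n+\ii\eta-H_{QQ})^{-1},\qquad m_j:=(\ii\eta-\om_j)^{-1},\]
and define their weighted versions by
\[ R_{jk}:=\sqrt{v_jv_k}\,G_{jk},\qquad M_j:=v_jm_j,\qquad M:=\diag(M_j)_{j\in Q}. \]
Let $R^{(j)}$ be defined as $R$, with the same weights but with $Q\setminus\{j\}$ in place of $Q$, and completed by zeros. Let $W_{kj}:=\eps(X_n)_{kj}/\sqrt{v_kv_j}$, and let $W_j$ be the vector $(W_{kj})_{k\in Q}$. By \eqref{weights} and (b),
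\begin{equation}\label{MW}
|M_j|\le C,\qquad\|M\|_2^2\le CN,\qquad\E|W_{kj}|^4\le C\theta^2/N^2,\qquad W_{jj}=0 .
\end{equation}
Expanding the square shows that, for any deterministic matrix $A$,
\begin{equation}\label{quad}
\operatorname{Var}(W_j^*AW_j)\le C\theta^2N^{-2}\|A\|_2^2 .
\end{equation}

For $j\in Q$, Schur's complement formula gives
\begin{align}
R-R^{(j)}&=R_{jj}\,\big(\bee_j+R^{(j)}W_j\big)\big(\bee_j+R^{(j)*}W_j\big)^*,\label{rank1}\\
1/G_{jj}&=\ii\eta-\om_j-p_j-v_j\Ups_j,\label{schur}
\end{align}
where
\[ p_j:=\sum_kS_{jk}G_{kk}-(E_n-\lam_i),\qquad\Ups_j:=W_j^*R^{(j)}W_j-\sum_k\E\big[|W_{kj}|^2\big]R_{kk}. \]
We use this definition of $p_j$ for $j\in P$ as well. Finally, we set
\[ \Delta:=\frac1N\sum_k|R_{kk}-M_k|,\qquad\overline\Ups:=\frac1N\sum_k|M_k|^2|\Ups_k|,\qquad Y_j:=\|R^{(j)}W_j\|^2+\|R^{(j)*}W_j\|^2 .\]
By \eqref{weights} and Lemma \ref{lem:det}(i),
\begin{equation}\label{pq}
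|p_j-q_j(\ii\eta)|\le C\theta v_j\Delta,\qquad|p_j|\le C\theta v_j(1+\Delta).
\end{equation}

\begin{propo}\label{prop:res}
There is a constant $\theta_0\in(0,1)$ with the following property. Let $\eta_0\in(0,1]$ be such that $r_0:=\eta_0+L/n\ge1/n$ and $\theta(r_0)\le\theta_0$. Then there is an event $\Omega$, determined by $H_{QQ}$, with
\[ \p(\Omega^c)\le C\theta(r_0)^2\log(2r_0/\eta_0), \]
such that for each $\eta\in[\eta_0,1]$ and $j\in Q$, we have on $\Omega$
\begin{gather}
|G_{jj}|\le C/d_j,\qquad\|R^{(j)}\|_2\le C\sqrt N,\qquad\Delta\le C(\theta+\overline\Ups),\label{est1}\\
\Ups_j=O_{L^2}(\theta/\sqrt N),\qquad\overline\Ups=O_{L^2}(\theta/\sqrt N),\qquad\|R-M\|_2=O_{L^2}(\sqrt{N\theta}).\label{est2}
\end{gather}
\end{propo}

The proof rests on two claims about the events
\[ \cA(\eta,\Lambda):=\big\{|R_{jj}|\le\Lambda|M_j|\ \text{ and }\ \|R^{(j)}\|_2\le\Lambda\sqrt N\ \text{ for all }j\in Q\big\},\qquad\Lambda\ge1 .\]

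\begin{Claim}\label{cl1}
There is a constant $C_1$ such that $\cA(\eta,\Lambda)\subset\cA(\eta',C_1\Lambda)$ whenever $\eta/2\le\eta'\le\eta$.
\end{Claim}

\begin{proof}
Let $A$ be a Hermitian matrix, let $\cG:=(\ii\eta-A)^{-1}$, and let $T$ be a fixed rectangular matrix. We have $\cG\cG^*=\cG^*\cG=-\eta^{-1}\operatorname{Im}\cG$. H\"older's inequality with the Schatten $4$-norm therefore gives
\[ \|\partial_\eta(T^*\cG T)\|_2\le\|T^*\cG\|_4\|\cG T\|_4=\|T^*\cG\cG^*T\|_2\le\eta^{-1}\|T^*\cG T\|_2 .\]
So $\|T^*\cG T\|_2$ is at most doubled when $\eta$ is replaced by $\eta'$. Apply this to $H_{QQ}-E_n$ with $T=\bee_j$, and to its minors with $T=\diag(\sqrt{v_k})$, the weights being frozen at $\eta$. The claim follows, because $v_k$, $|m_k|$ and $N$ change by bounded factors between $\eta$ and $\eta'$.
\end{proof}

\begin{Claim}\label{cl2}
There is a constant $\Lambda_0$ such that, for every $\Lambda$, the following holds when $\theta$ is small enough in terms of $\Lambda$. The bounds \eqref{est1} and \eqref{est2} hold on $\cA(\eta,\Lambda)$, with constants $C_\Lambda$ depending on $\Lambda$, and
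\[ \p\big(\cA(\eta,\Lambda)\setminus\cA(\eta,\Lambda_0)\big)\le C_\Lambda\theta^2 .\]
\end{Claim}

\begin{proof}
Write $\cA=\cA(\eta,\Lambda)$. By \eqref{rank1}, $\sum_{k\ne j}|R_{kk}-R^{(j)}_{kk}|\le|R_{jj}|Y_j$. So on $\cA$, the variable $\Ups_j$ differs by at most $C_\Lambda\theta Y_j/N$ from the quadratic form $W_j^*R^{(j)}W_j$ centered conditionally on $R^{(j)}$. The variable $Y_j$ is also a quadratic form in $W_j$. Its matrix is nonnegative, with trace $2\|R^{(j)}\|_2^2$. Now $\cA\subset\{\|R^{(j)}\|_2\le\Lambda\sqrt N\}$, and $R^{(j)}$ is independent of $W_j$. Thus \eqref{MW} and \eqref{quad} give
\[ \E[\mathbf 1_\cA Y_j^2]\le C_\Lambda\theta^2,\qquad\E[\mathbf 1_\cA|\Ups_j|^2]\le C_\Lambda\theta^2/N .\]
Consequently
\begin{equation}\label{U}
U^2:=\sum_j|M_j|^2\big(|\Ups_j|^2+Y_j^2/N\big)\quad\text{satisfies}\quad\E[\mathbf 1_\cA U^2]\le C_\Lambda\theta^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\overline\Ups\le CU/\sqrt N$ and $\sum_j|M_j|^2Y_j\le CNU$.

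From now on we argue on $\cA$. Equation \eqref{schur} can be written
\begin{equation}\label{RM}
R_{jj}-M_j=R_{jj}M_j\,(p_j/v_j+\Ups_j).
\end{equation}
Summing over $j$ and using \eqref{pq}, we get $\Delta\le C\Lambda\theta(1+\Delta)+\Lambda\overline\Ups$. For small $\theta$, this yields $\Delta\le C_\Lambda(\theta+\overline\Ups)$. By \eqref{rank1}, $\sum_{k\ne j}|R_{kj}|^2\le|R_{jj}|^2Y_j$, so that
\[ \|R-M\|_2^2\le C_\Lambda N\Delta+\Lambda^2\sum_j|M_j|^2Y_j\le C_\Lambda N(\theta+U). \]
This proves \eqref{est1} and \eqref{est2}.

Next, \eqref{RM} gives $|1-M_j/R_{jj}|\le C_\Lambda(\theta+U)$. Hence there is $\delta_\Lambda\in(0,1)$ such that, if $\theta\le\delta_\Lambda$ and $U\le\delta_\Lambda$, then $|R_{jj}|\le2|M_j|$ for all $j$ and $\|R-M\|_2\le\sqrt N$. In that case, \eqref{rank1} and the bound $|M_j|Y_j\le U\sqrt N$ give
\[ \|R^{(j)}\|_2\le\|M\|_2+\sqrt N+2|M_j|(1+Y_j)\le C\sqrt N, \]
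with $C$ independent of $\Lambda$. So $\cA\cap\{U\le\delta_\Lambda\}\subset\cA(\eta,\Lambda_0)$ for a suitable constant $\Lambda_0$. We conclude by \eqref{U} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
Let $\eta_l:=2^l\eta_0$, and let $l_*$ be the first index such that $\eta_{l_*}\ge1$. At this scale all resolvents have norm at most $1$ and $N\ge n$. So $\cA(\eta_{l_*},\Lambda_0)$ always holds, after enlarging $\Lambda_0$ if necessary. Choose $\theta_0$ so that Claim \ref{cl2} applies with $\Lambda=C_1\Lambda_0$, and set $\Omega:=\bigcap_{l=0}^{l_*}\cA(\eta_l,\Lambda_0)$. By the two claims and the monotonicity of $r\theta(r)^2$,
\[ \p(\Omega^c)\le\sum_{l<l_*}\p\big(\cA(\eta_l,C_1\Lambda_0)\setminus\cA(\eta_l,\Lambda_0)\big)\le C\theta(r_0)^2\sum_{l\ge0}\frac{r_0}{\eta_l+L/n}\le C\theta(r_0)^2\log\frac{2r_0}{\eta_0}. \]
For each $\eta\in[\eta_0,1]$, Claim \ref{cl1} gives $\Omega\subset\cA(\eta,C_1\Lambda_0)$, and Claim \ref{cl2} gives the estimates.
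\end{proof}

\subsection{Limit of the Stieltjes transform}\label{sec:limit}
Let $L=0$ and $nw\to\infty$. Fix a large constant $K$. In all cases, $\theta(Kw)^2\le C/K$ for large $n$. So Proposition \ref{prop:res} applies with $\eta_0=Kw$, and $\p(\Omega^c)\le C/K$.

Fix $y\in[K,2K]$ and take $\eta=yw$. The Stieltjes transform of $\widehat\mu_n$ at $\ii y$ is $wG_{ii}$. Since $N\to\infty$, the event $\Omega':=\Omega\cap\{\overline\Ups+|\Ups_i|\le N^{-1/4}\}$ satisfies $\p(\Omega\setminus\Omega')\to0$. We work on $\Omega'$, and all errors below are uniform on this event.

By \eqref{pq} and \eqref{est1}, $|p_j|\le C\theta v_j$. If $K$ is large, this is at most $|\ii\eta-\om_j|/2$. Hence
\[ g_j:=(\ii\eta-\om_j-p_j)^{-1} \]
satisfies $|g_j|\le C/d_j$, and \eqref{schur} gives $|G_{jj}-g_j|\le Cv_j|\Ups_j|/d_j^2$. In particular,
\begin{equation}\label{Gii}
wG_{ii}=(\ii y-p_i/w)^{-1}+o(1).
\end{equation}
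Moreover $\sum_kS_{jk}|G_{kk}-g_k|\le C\theta v_j\overline\Ups$. Thus, for any $\zeta$ with $|\zeta-\ii\eta|\le\eta/2$, uniformly in $j$,
\begin{equation}\label{sc}
p_j=q_j(\zeta)+\sum_kS_{jk}\Big(g_k-\frac1{\zeta-\om_k}\Big)+o(v_j).
\end{equation}
It remains to deduce the limit of $p_i/w$ from \eqref{sc}.

\medskip\noindent\emph{Cases \emph{(H)} and \emph{(P$_{1/2}$)}.} What distinguishes these cases is that
\begin{equation}\label{small}
\eps^2\eta^{b-1}\to0 .
\end{equation}
Choose $\zeta:=\ii\eta-p_i$, and set $\delta_k:=p_k-p_i$ and $T:=\frac1n\sum_k|\delta_k|d_k^{-2}$. Then
\[ g_k-\frac1{\zeta-\om_k}=\frac{g_k\delta_k}{\zeta-\om_k}. \]
Subtract from \eqref{sc} the same equation for $j=i$. By \eqref{holder} and the inequality $v_i\le v_j$,
\begin{equation}\label{delta}
\delta_j=q_j(\zeta)-q_i(\zeta)+O(\eps^2d_j^b\,T)+o(v_j).
\end{equation}
By \eqref{weights}, $\frac1n\sum_kv_kd_k^{-2}\le C$, so that $T\le C$. Then \eqref{delta} and Lemma \ref{lem:det}(i) give $|\delta_j|\le C\eps^2d_j^b+o(v_j)$. With \eqref{small}, this implies
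\[ \delta_j=o(d_j)\ \text{ uniformly in }j,\qquad T\le C\eps^2\eta^{b-1}+o(1)=o(1). \]
Also $q_i(\zeta)=O(\eps^2\eta^b)=o(w)$. Returning to \eqref{delta}, we find $\delta_j=q_j(\zeta)+o(v_j)$. Therefore
\[ g_k-\frac1{\zeta-\om_k}=\frac{q_k(\zeta)}{(\zeta-\om_k)^2}+o\Big(\frac{v_k}{d_k^2}\Big). \]
Since $\sum_kS_{ik}v_kd_k^{-2}\le C\theta v_i=O(w)$, equation \eqref{sc} for $j=i$ becomes $p_i=\Sigma_i(\zeta)+o(w)$. By Lemma \ref{lem:det}(iii) and \eqref{Gii},
\begin{equation}\label{lim1}
wG_{ii}\to(\ii y-\beta+\ii\gamma)^{-1}.
\end{equation}
This is the Stieltjes transform at $\ii y$ of the Cauchy law in the theorem.

\medskip\noindent\emph{Case \emph{(P$_a$)}, $a<1/2$.} If $K$ is large, the series
\[ \mathsf g(\zeta):=-\ii\sum_{k\ge0}c_k(-\ii\zeta)^{-1-k\alpha},\qquad\Phi(\zeta):=-\ii\sum_{k\ge0}B_kc_k(-\ii\zeta)^{a-k\alpha} \]
converge for $\operatorname{Im}\zeta\ge K$. On this half-plane, $|\mathsf g(\zeta)-1/\zeta|\le C|\zeta|^{a-2}$ and $|\Phi(\zeta)|\le C|\zeta|^a$. The recursion \eqref{ck} says that $\mathsf g(\zeta)=1/(\zeta-\Phi(\zeta))$. For $k\ge1$ we have $k\alpha>a$, and Euler's beta integral gives
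\[ \int_\R|u|^a(z+\ii u)^{-1-k\alpha}\ud u=B_kz^{a-k\alpha},\qquad\operatorname{Re}z>0 .\]
Hence
\begin{equation}\label{Phi}
\Phi(\zeta)=J(\zeta)+\int_\R|u|^a\Big(\mathsf g(\zeta-u)-\frac1{\zeta-u}\Big)\ud u .
\end{equation}
Set $p_j^*:=w\,\Phi(\ii y-\om_j/w)$ and $g_j^*:=(\ii\eta-\om_j-p_j^*)^{-1}=w^{-1}\mathsf g(\ii y-\om_j/w)$. Then $|p_j^*|\le C\theta v_j$ and $|g_j^*|\le C/d_j$.

Fix $A>0$ and let $|\om_j|\le Aw$. In the variable $u=(\om_k-\om_j)/w$, the expression $w^{-1}\sum_kS_{jk}(g_k^*-m_k)$ is a Riemann sum. Its mesh is $O(1/(nw))$ and its integrand is $O((1+|u|)^{2a-2})$, which is integrable. As $\kappa\eps^2w^a=w$, it differs by $o(1)$ from the integral in \eqref{Phi} at $\zeta=\ii y-\om_j/w$. With Lemma \ref{lem:det}(ii), we get
\[ p_j^*=q_j(\ii\eta)+\sum_kS_{jk}(g_k^*-m_k)+o(w). \]
Compare this with \eqref{sc} at $\zeta=\ii\eta$, and use $g_k-g_k^*=g_kg_k^*(p_k-p_k^*)$. The uniformly bounded numbers $\chi_j:=|p_j-p_j^*|/v_j$ then satisfy
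\[ \chi_j\le\frac{C\theta}N\sum_k\frac{v_k^2}{d_k^2}\,\chi_k+o(1)\qquad(|\om_j|\le Aw), \]
with $C$ independent of $A$ and $K$. The indices with $|\om_k|>A'w$ contribute $O((A'/y)^{2a-1})$, which tends to $0$ as $A'\to\infty$. So, by \eqref{weights}, the finite number
\[ \chi:=\sup_A\ \limsup_n\ \sup_{\Omega'}\ \max_{|\om_j|\le Aw}\chi_j \]
satisfies $\chi\le CK^{-1/2}\chi$. For large $K$, this forces $\chi=0$. Thus $p_i/w\to\Phi(\ii y)$ and, by \eqref{Gii},
\begin{equation}\label{lim2}
wG_{ii}\to\mathsf g(\ii y).
\end{equation}

\subsection{From the Stieltjes transform to the measure}\label{sec:metric}
Let $\mathcal M$ be the set of positive measures on $\R$ of mass at most $1$. It is compact for the vague topology. A Stieltjes transform is determined by its values on a segment, so each of the functions
\[ \dist_K(\mu,\nu):=\int_K^{2K}\Big|\int\frac{(\mu-\nu)(\ud u)}{\ii y-u}\Big|\ud y \]
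is a metric for this topology. By compactness, these metrics are uniformly equivalent.

In case (ii), we must first construct $\nu_a$. By \eqref{lim2} and dominated convergence, the variable $\mathbf 1_\Omega\int_K^{2K}|wG_{ii}-\mathsf g(\ii y)|\ud y$ tends to $0$ in probability. Since $\p(\Omega)\ge1/2$, we can select realizations of $\widehat\mu_n$ along which this integral tends to $0$. Any limit point $\nu_a\in\mathcal M$ of these has Stieltjes transform $\mathsf g$ on $\ii[K,2K]$, hence on $\{\operatorname{Im}\zeta\ge K\}$. Its mass is $\lim_{y\to\infty}\ii y\,\mathsf g(\ii y)=1$. For large $y$,
\[ \int_0^\infty e^{-yt}\int e^{-\ii tu}\nu_a(\ud u)\,\ud t=\ii\,\mathsf g(\ii y)=\int_0^\infty e^{-yt}\phi_a(t)\,\ud t .\]
As the Laplace transform is injective and $\phi_a$ is real, the characteristic function of $\nu_a$ is $\phi_a$.

In both cases, let $\nu$ be the announced limit. By \eqref{lim1} or \eqref{lim2}, $\mathbf 1_\Omega\dist_K(\widehat\mu_n,\nu)\to0$ in probability. The same then holds for $\dist_1$. So, for any $\delta>0$,
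\[ \limsup_n\p(\dist_1(\widehat\mu_n,\nu)>\delta)\le C/K .\]
We let $K\to\infty$. Since the vague and weak topologies agree on probability measures, Theorem \ref{th1} is proved.\qed

\section{Proof of Theorem \ref{th2}}\label{sec:p2}

If $nw\to\infty$, the limit in Theorem \ref{th1} has no atom (in case (ii), by Proposition \ref{prop:nu}). So the largest atom of $\widehat\mu_n$ tends to $0$ in probability, which gives the result.

Suppose that $nw\to0$. In all three cases, this implies $\theta(1/n)\to0$. Apply Proposition \ref{prop:res} with $L=0$ and $\eta=\eta_0=1/n$, so that $N=1$ and $\p(\Omega)\to1$. Since $v_j\ge1/n$,
\[ n^{-1}\|G-\diag(m_j)\|\le\|R-M\|_2\longrightarrow0\quad\text{in probability}. \]
Both $G/n$ and $\diag(m_j)/n$ have norm at most $1$. Multiplying each of them by its adjoint, we get
\[ \Big\|\big(1+n^2(H-E_n)^2\big)^{-1}-\diag\big((1+n^2\om_j^2)^{-1}\big)\Big\|\longrightarrow0\quad\text{in probability}. \]
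The diagonal matrix has the simple eigenvalue $1$, with eigenvector $\bee_i$. By (a), its other eigenvalues are at most $1-1/C$. So, with probability tending to $1$, the largest eigenvalue of the first matrix is simple, and its spectral projector is at distance $o(1)$ from $\bee_i\bee_i^*$. That matrix is diagonal in the basis $(\bu_j^\eps)$. The range of the projector is therefore spanned by one of the $\bu_j^\eps$.\qed

\section{Proof of Theorem \ref{th3}}\label{sec:p3}

Constants may now depend on $c_*$ and on the law of $\xi$. We let $n\to\infty$, then $L\to\infty$, then $K\to\infty$. Take $K$ large, $L\ge2K$, $y\in[K,2K]$ and $\eta=y/n$. We apply Proposition \ref{prop:res} twice, with $\eta_0=K/n$: once with no index removed, and once with this $L$. This gives events $\Omega_0$ and $\Omega_L$ such that
\[ \p(\Omega_0^c)\le C/K,\qquad\p(\Omega_L^c)\le C(\log L)/L .\]

Let $\cG:=(E_n+\ii\eta-H)^{-1}$ be the full resolvent. We compare its block $\cG_{PP}$ with the resolvent of the following matrix, indexed by $P$:
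\[ H^{\mathrm{eff}}:=\diag(\om_j+\beta\eps^4)+V,\qquad V_{jk}:=-\sum_{l\in Q}\frac{H_{jl}H_{lk}-\delta_{jk}S_{jl}}{\om_l}. \]
Define $\cE$ by $(\cG_{PP})^{-1}=\ii\eta-H^{\mathrm{eff}}-\cE$.

\begin{Claim}\label{cl3}
For large $n$ and all $j,k\in P$, we have $\E[\mathbf 1_{\Omega_L}|n\cE_{jk}|^2]\le C_KL^{-1/2}$.
\end{Claim}

\begin{proof}
We use the notation of Sections \ref{sec:weights} and \ref{sec:res} for this $L$. Thus $N\asymp L$, $\theta\asymp L^{-1/2}$, and $v_j\le Cr\le CL/n$ for $j\in P$. By Schur's formula,
\[ \cE_{jk}=\eps(X_n)_{jk}+\delta_{jk}(p_j-\beta\eps^4)+\sum_{l,l'\in Q}\big(H_{jl}H_{l'k}-\delta_{jk}\delta_{ll'}S_{jl}\big)\Big(G_{ll'}+\frac{\delta_{ll'}}{\om_l}\Big). \]
We bound the three terms on $\Omega_L$.

The first has variance $S_{jk}\le C\eps^2r^b/n$. This is $o(n^{-2})$, because $b>1/2$.

For the second, write $q_l=q_l(\ii\eta)$. By \eqref{schur},
\[ G_{ll}-m_l=m_l^2q_l+(G_{ll}-m_l)m_lq_l+G_{ll}m_l\,(p_l-q_l+v_l\Ups_l). \]
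Multiply by $S_{jl}$ and sum over $l\in Q$. Using $|m_lq_l|\le C\theta$, \eqref{weights}, \eqref{pq} and Proposition \ref{prop:res}, we get
\[ |p_j-q_j-\Sigma_j(\ii\eta)|\le C\theta v_j(\theta\Delta+\overline\Ups)=O_{L^2}(L^{-1/2}/n). \]
By Lemma \ref{lem:det}(i) and (iv), $q_j=o(1/n)$, and $|\Sigma_j(\ii\eta)-\beta\eps^4|\le CK/(Ln)$ for large $n$.

For the third, condition on $H_{QQ}$. Use \eqref{quad} if $j=k$, and the independence of $W_j$ and $W_k$ otherwise. The conditional second moment is at most
\[ Cr^2\theta^2N^{-2}\,\|R+\diag(v_l/\om_l)\|_2^2 .\]
For $l\in Q$, we have $|m_l+1/\om_l|\le C(K/L)|m_l|$. So, by \eqref{est2}, the expectation of this bound on $\Omega_L$ is at most $Cn^{-2}\theta^2N(\theta+K^2/L^2)\le C_Kn^{-2}L^{-1/2}$.
\end{proof}

This does not make $n\cE$ small in operator norm. We also need the decay of $\cG$ away from $i$. Set $\langle j\rangle:=1+|j-i|$ and, for $j,k\in P$,
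\[ \widehat\cG_{jk}:=\sqrt{\langle j\rangle\langle k\rangle}\;\cG_{jk}/n,\qquad\widehat\cE_{jk}:=n\cE_{jk}/\sqrt{\langle j\rangle\langle k\rangle}. \]

\begin{Claim}\label{cl4}
For large $n$, we have $\E[\mathbf 1_{\Omega_0}\|\widehat\cG\|^2]\le C_K(\log L)^2$.
\end{Claim}

\begin{proof}
Here we use the notation of Sections \ref{sec:weights} and \ref{sec:res} with no index removed, so that $G=\cG$ and $N=y$. For $|j-i|<L$, we have $v_j=\eta+\eta^{1/2}d_j^b=\eta(1+o(1))$, because $b>1/2$. Hence $|M_j|\le C_K/\langle j\rangle$ for large $n$. Also $|\cG_{jk}|/n\le|R_{jk}|$. So the diagonal of $\widehat\cG$ is bounded by $C_K$ on $\Omega_0$.

Let $j\ne k$. By \eqref{rank1},
\[ R_{jk}=R_{jj}W_j^*R^{(j)}\bee_k,\qquad R^{(j)}\bee_k=R\bee_k-R_{jk}(\bee_j+R^{(j)}W_j),\qquad\|R\bee_k\|\le|R_{kk}|\sqrt{1+Y_k}. \]
Since $|R_{jk}|\le\|R\bee_k\|$, it follows that
\[ |R_{jk}|\le2|R_{jj}||R_{kk}|\;\frac{|W_j^*R^{(j)}\bee_k|}{\|R^{(j)}\bee_k\|}\;\sqrt{1+Y_j}\;\sqrt{1+Y_k}. \]
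As $\E\xi^6<\infty$, the Marcinkiewicz--Zygmund and Minkowski inequalities give $\E\|AW_j\|^6\le C(\theta/N)^3\|A\|_2^6$ for any deterministic rectangular matrix $A$. Apply this conditionally on $R^{(j)}$, and likewise for $k$, and use \eqref{est1}. Each of the last three factors above is then bounded in $L^6$ on $\Omega_0$. By H\"older's inequality, $R_{jk}=O_{L^2}(|M_j||M_k|)$ on $\Omega_0$. Thus $\E[\mathbf 1_{\Omega_0}|\widehat\cG_{jk}|^2]\le C_K/(\langle j\rangle\langle k\rangle)$, and we sum over $j\ne k$.
\end{proof}

By Claim \ref{cl3}, $\E[\mathbf 1_{\Omega_L}\|\widehat\cE\|_2^2]\le C_KL^{-1/2}(\log L)^2$. By the definition of $\cE$,
\[ n^{-1}\big((\ii\eta-H^{\mathrm{eff}})^{-1}\big)_{ii}=\big((1+\widehat\cG\widehat\cE)^{-1}\widehat\cG\big)_{ii}. \]
When $\|\widehat\cG\|\|\widehat\cE\|\le1/2$, this differs from $\cG_{ii}/n$ by at most $2\|\widehat\cG\|^2\|\widehat\cE\|$. Since $L^{-1/4}(\log L)^3\to0$ and $\p(\Omega_L^c)\to0$, Claim \ref{cl4} shows that this difference tends to $0$ in probability on $\Omega_0$, as $n\to\infty$ and then $L\to\infty$.

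Let $\widetilde\mu_n$ and $\widetilde\mu_{n,L}$ be the spectral measures at $\bee_i$ of $n(H-E_n)$ and of $nH^{\mathrm{eff}}$. We have just compared their Stieltjes transforms at $\ii y$. As in Section \ref{sec:metric}, we integrate over $y\in[K,2K]$, pass from $\dist_K$ to $\dist_1$, and let $K\to\infty$. This gives
\begin{equation}\label{approx}
\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \E\,\dist_1(\widetilde\mu_n,\widetilde\mu_{n,L})=0 .
\end{equation}

We now find the limit of $\widetilde\mu_{n,L}$ for fixed $L$. We have
\[ nV_{jk}=-\eps^2\sum_{l\in Q}\frac{\sqrt{\tau_{jl}\tau_{kl}}}{\om_l}\,(\xi_{jl}\xi_{kl}-\delta_{jk}). \]
The vectors $(\xi_{jl}\xi_{kl}-\delta_{jk})_{j\le k}$, indexed by $l\in Q$, are i.i.d.\ and centered. Their coordinates are uncorrelated, with variance $1$ for $j<k$ and $\E\xi^4-1$ for $j=k$. By \eqref{holder}, the squared coefficients are at most $C\eps^4|\om_l|^{2b-2}$. So their maximum is $O(n^{1-2b})=o(1)$, and their sum tends to
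\[ c_*\int\frac{\tau(s,t)^2}{(t-s)^2}\rho(t)\,\ud t=\frac{\sigma^2}{\rho(s)^2}. \]
Moreover $n\rho(s)\om_{i+j}\to j$ for fixed $j$. By Lindeberg's theorem, $n\rho(s)(H^{\mathrm{eff}}-\beta\eps^4)$ converges in law to the matrix of Theorem \ref{th3}. Hence $\widetilde\mu_{n,L}$ converges in law to the image $\widetilde\nu^L$ of $\nu^L$ under $u\mapsto u/\rho(s)+\beta c_*$.

The space of laws on $\mathcal M$ is compact. By \eqref{approx}, every limit point of the laws of $\widetilde\mu_n$ is the limit of the laws of $\widetilde\nu^L$ as $L\to\infty$. So both sequences converge, to the law of one random measure $\widetilde\nu$.

It remains to check that no mass is lost. Take $\eta=K/n$. By \eqref{schur}, \eqref{pq} and Proposition \ref{prop:res}, $\ii\eta\,\cG_{ii}-1=O_{L^2}(K^{-1/2})$ on $\Omega_0$, and this quantity is always bounded by $2$. In the limit,
\[ \E\Big|\int\frac{\ii K}{\ii K-u}\,\widetilde\nu(\ud u)-1\Big|\le CK^{-1/2}. \]
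Letting $K\to\infty$, we see that $\widetilde\nu$ is almost surely a probability measure. Both convergences therefore hold for the weak topology. Undoing the affine change of variable gives the theorem.\qed

\section{Appendix}

We prove Lemma \ref{lem:det}. Recall that $|\om_k|\asymp|k-i|/n$, that $\tau_{ii}=0$, and that
\begin{equation}\label{qhat}
\eps^{-2}q_j(\zeta)=\frac1n\sum_{k\in Q}\frac{\tau_{jk}}{\zeta-\om_k}+\frac1n\sum_{k\ne i}\frac{\tau_{ik}}{\om_k}.
\end{equation}

\medskip\noindent\emph{Proof of \emph{(i)}.} We first show that, for every $L'$,
\begin{equation}\label{cancel}
\Big|\frac1n\sum_{k\in Q,\ |k-i|\le L'}\frac1{\zeta-\om_k}\Big|\le C .
\end{equation}
Group the indices $i+l$ and $i-l$. Since $|\om_{i+l}+\om_{i-l}|\le Cl^2/n^2$, such a pair contributes $O(n^{-1}(1+\eta\,d_{i+l}^{-2}))$, and these bounds have a bounded sum. An index $k\ne i$ without a partner satisfies $|\om_k|\ge1/C$, because $0<x<1$. The index $i$ is present only if $L=0$, and it then contributes $O(1/N)$. This proves \eqref{cancel}.

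For $j=i$, combining the two sums in \eqref{qhat} term by term gives
\[ \eps^{-2}|q_i(\zeta)|\le\frac Cn\sum_{k\ne i}|\om_k|^{b-1}\frac r{d_k}\le Cr^b .\]
For general $j$, we have $\eps^{-2}(q_j-q_i)=\frac1n\sum_{k\in Q}\psi_k/(\zeta-\om_k)$, with $\psi_k:=\tau_{jk}-\tau_{ik}$.

For $|k-i|\le nd_j$, we use $|\psi_k-\psi_i|\le C|\om_k|^b$, $|\psi_i|\le Cd_j^b$ and \eqref{cancel}. These indices contribute $O(d_j^b)$.

Consider now $|k-i|>nd_j$. In case (H), $|\psi_k|\le Cd_j^{b'}$ for some $b'>b$, and the contribution is $O(d_j^{b'}\log(2+1/d_j))=O(d_j^b)$. In case (P$_a$), the inequality $\big||1+t|^a-1\big|\le|t|$ gives
\begin{equation}\label{psi}
|\psi_k|\le C|\om_j||\om_k|^{a-1},
\end{equation}
and the contribution is again $O(d_j^a)$.

\medskip\noindent\emph{Proof of \emph{(ii)}.} Write $d=d_j$. We compare \eqref{qhat} with the absolutely convergent integral
\[ \kappa J(\zeta-\om_j)=\kappa\int_\R\Big(\frac{|u-\om_j|^a}{\zeta-u}+\frac{|u|^a}u\Big)\ud u .\]
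Fix a large $A$. By \eqref{psi}, the summand of \eqref{qhat} is $O(d|\om_k|^{a-2})$ for $|\om_k|>Ad$. This range contributes $O(A^{a-1}d^a)$, and so does the range $|u|>Ad$ of the integral. For $|\om_k|\le Ad$, split the summand as
\[ \Big(\frac{\tau_{jk}-\tau_{ji}}{\zeta-\om_k}+\frac{\tau_{ik}}{\om_k}\Big)+\frac{\tau_{ji}}{\zeta-\om_k}, \]
where the bracket is $0$ for $k=i$. Split the integrand in the same way.

The bracket is $O(|\om_k|^{a-1})$. Rescale by $d$, and pass to a subsequence along which $\om_j/d$ and $\zeta/d$ converge. Since $nd\to\infty$ and $d\to0$, dominated convergence shows that the contributions of the brackets to the sum and to the integral differ by $o(d^a)$.

For the last term, $\tau_{ji}=h(s,s)|\om_j|^a+o(d^a)$. Moreover
\[ \frac1n\sum_{|\om_k|\le Ad}\frac1{\zeta-\om_k}=\int_{-Ad}^{Ad}\frac{\rho(\lam_i+u)}{\zeta-u}\ud u+O\Big(\frac1{n\eta}\Big)=\rho(s)\int_{-Ad}^{Ad}\frac{\ud u}{\zeta-u}+o(1). \]
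Here we used that $u\mapsto1/(\zeta-u)$ has total variation $O(1/\eta)$, that $\rho$ is $\mathcal C^1$, and that the last integral is bounded. Letting $A\to\infty$ gives (ii).

\medskip\noindent\emph{Proof of \emph{(iii)} and \emph{(iv)} in case \emph{(H)}.} Write
\[ \eps^{-2}q_k(\zeta)=\frac1n\sum_{l\in Q}\frac{\tau_{kl}-\tau_{ki}}{\zeta-\om_l}+\frac1n\sum_{l\ne i}\frac{\tau_{il}}{\om_l}+\tau_{ki}\,\mathsf m_n,\qquad\mathsf m_n:=\frac1n\sum_{l\in Q}\frac1{\zeta-\om_l}, \]
and let $\mathsf m:=\mathrm{p.v.}\int\rho(u)(s-u)^{-1}\ud u$. The summands of the first two sums are $O(|\om_l|^{b-1})$. So, if $\lam_k\to t$, dominated convergence gives
\begin{equation}\label{qlim}
\eps^{-2}q_k(\zeta)=F(t)-F(s)+\tau(s,t)(\mathsf m_n-\mathsf m)+o(1).
\end{equation}

In the setting of (iii), $\mathsf m_n=\int\rho(u)(\lam_i+\zeta-u)^{-1}\ud u+O(1/(n\eta))$, which tends to $\mathsf m-\ii\pi\rho(s)$. In the setting of (iv), $\mathsf m_n=-\frac1n\sum_{l\in Q}\om_l^{-1}+O(y/L)$. The main term here tends to $\mathsf m$, by the pairing used for \eqref{cancel}.

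Together with (i), formula \eqref{qlim} shows that $|F(t)-F(s)|\le C|t-s|^b$. So the integrals \eqref{betagamma} converge absolutely. Finally, let $j=i$ in the setting of (iii), and $j\in P$ in that of (iv). Then
\[ \eps^{-4}\Sigma_j(\zeta)=\frac1n\sum_{k\in Q\setminus\{i\}}\frac{\tau_{jk}\,\eps^{-2}q_k(\zeta)}{(\zeta-\om_k)^2}. \]
By (i) and \eqref{holder}, the summand is $O(|\om_k|^{2b-2})$, and $2b-2>-1$. Dominated convergence and \eqref{qlim} give
\[ \eps^{-4}\Sigma_j(\zeta)=\beta+\frac{\gamma}{\pi\rho(s)}(\mathsf m_n-\mathsf m)+o(1), \]
which proves both statements.

\medskip\noindent\emph{Proof of \emph{(iii)} in case \emph{(P$_{1/2}$)}.} The summand of $\eps^{-4}\Sigma_i(\zeta)$ is now $O(1/d_k)$. Let $A:=\log(1/\eps)$. The indices outside the range $A\eta\le|\om_k|\le1/A$ contribute $O(\log A)=o(A)$. Inside this range, (ii) shows that, uniformly, the summand equals
\[ \pi\kappa\,h(s,s)\,\frac{\operatorname{sign}(\om_k)-\ii+o(1)}{|\om_k|}. \]
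On each side of $i$, the sum $\frac1n\sum|\om_k|^{-1}$ over this range is equivalent to $\rho(s)\log(1/\eta)$, hence to $4\rho(s)A$. The terms with the sign cancel at this order. Thus $\eps^{-4}\Sigma_i(\zeta)=(-8\pi\ii\kappa^2+o(1))A$, as claimed.\qed

\end{document}
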